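# Exact Cyclic Coordinate Descent on the *UniSAT7* Objective Has No Computable Time Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** The *UniSAT7* model turns a CNF formula into a polynomial, which the *SAT14.7* algorithm minimizes one coordinate at a time. From local convergence ratios, Gu, Gu and Du expected a polynomial number of sweeps whenever the algorithm is not stuck. We prove that, in exact arithmetic and with the variables in their given cyclic order, no computable worst-case bound holds. For every computable function $T$, there are infinitely many 3-CNF formulas, with $n$ distinct clauses, on which the algorithm never restarts and finds a solution, but only after more than $T(n)$ sweeps. This holds from the origin and from all but a $2^{-n^{\Omega(1)}}$ fraction of the initial vectors in the cube. Whether the algorithm halts from the origin is undecidable, even for formulas satisfied by the all-true assignment.

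**Keywords** satisfiability problem, coordinate descent, lower bound, undecidability, degenerate critical point

## 1 Introduction

A CNF formula with $m$ variables and $n$ clauses can be written as a nonnegative polynomial on $\mathbb R^m$ whose zeros in $\{-1,1\}^m$ are its solutions. Gu, Gu and Du [1] studied one such polynomial, the *UniSAT7* objective. After adding a penalty term, they proved convergence ratios for three descent methods near a solution. They also described the *SAT14.7* algorithm, which repeats *sweeps* of exact minimization along each coordinate.

Their ratios apply after sufficiently many iterations. Assuming that they apply from the start, [1, Section 5] estimates the number of sweeps of a run that is not stuck. For 3-CNF formulas the estimate is $O(n\log(m+n))$, since the Hessian used there is diagonal with entries between $8$ and $8+32n$. It is natural to ask what bound remains without the assumption.

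In this paper, we prove that no computable bound remains. Given a positive integer $a$, we construct a satisfiable 3-CNF formula $F_a$. In exact arithmetic, from the origin or from most points of $(-1,1)^m$, the algorithm never restarts on $F_a$, and it halts if and only if $a$ belongs to a fixed undecidable set. This is a worst-case result over formulas. It is consistent with the local theorems of [1].

The proof rests on an asymmetry of coordinate descent. Near a degenerate critical point, the sweeps follow an equation $B\dot\xi=-\nabla g(\xi)$ in which the order of the variables can make $B$ nonsymmetric. We show that clauses of two literals realize every rational homogeneous $g$ of degree at least three, together with every nearly diagonal rational $B$. A small skew part of $B$ makes the iterates spiral into the critical point. We use the spiral to drive a search for a solution of a Diophantine equation. The iterates escape if and only if the search succeeds.

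Section 2 reviews earlier work. Section 3 describes the model and the local forms that it realizes. Section 4 analyzes the sweeps near a degenerate point. Section 5 proves the lower bound, and Section 6 concludes.

## 2 Previous Work

The related results fall into four groups.

- *Optimization methods for SAT.* The *UniSAT* models and their algorithms are due to Gu [2], with the local analysis in [1]. Later solvers use multilinear objectives [3], for which Karalias *et al.* [4] give sufficient conditions for convergence and obstructions caused by symmetry. Hirsch [5] proved exponential lower bounds for discrete local search. We know of no published worst-case lower bound on the sweeps of *SAT14.7*.

- *Bad examples for descent methods.* Exact coordinate descent can cycle [6], and its block version can fail to converge on a smooth convex function [7]. Sun and Ye [8] gave polynomial lower bounds for convex quadratics. Du *et al.* [9] showed that gradient descent from a random start can need exponential time to pass a sequence of saddles. Boche, Pohl and Poor [10] gave a function for which a single coordinate minimization is not computable. In our setting each minimization is a rational operation.

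- *Undecidability in real dynamics.* Encoding Diophantine equations by real inequalities goes back to Richardson [11]. Recently, Korda [12] and Shevchenko, Liu and Liu [13] proved that stability questions for homogeneous polynomial vector fields are undecidable. As in [12], our computation takes place in the direction of a vector, with errors that decay over time. Those constructions may choose the vector field freely, whereas we may choose only a set of clauses.

- *Embedding of flows.* The closest method is that of Tao [14]. He embeds flows with a clock into Newton's equations for a smooth potential, using Nash's embedding theorem. We adapt this idea to a dissipative iteration with a polynomial potential. Lemma 5 is a trigonometric form of Nash's spirals [15]. The skew part of $B$ is essential to our method, because an analytic gradient trajectory approaches its limit from a definite direction [16]. Lemma 4 is a center manifold estimate, based on the classical convergence of the Gauss–Seidel method for semidefinite matrices [17].

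## 3 *UniSAT7*: The Model and Its Gadgets

The objective of a CNF formula is

$$f_1(y)=\sum_{C}\ \prod_{x_j\in C}(1-y_j)^2\prod_{\bar x_j\in C}(1+y_j)^2, \tag{1}$$

where $C$ runs over the clauses. We usually use the same letter for a Boolean variable and its real coordinate.

As a function of $y_j$, (1) equals $c_+(1-y_j)^2+c_-(1+y_j)^2$ plus a constant, with $c_\pm\ge0$. Its minimizer is $(c_+-c_-)/(c_++c_-)\in[-1,1]$. If $c_+=c_-=0$, we allow any value. A *sweep* replaces $y_1,\dots,y_m$ in turn by their minimizers.

The *SAT14.7* algorithm [1, Fig. 4] sweeps while $f_1\ge1$. It restarts only when a sweep fails to decrease $f_1$. Once $f_1<1$, it rounds the coordinates by sign. The result is a solution, because a clause violated after rounding contributes at least $1$ to (1).

**Definition 1.** *A gadget is a set of clauses, each on two distinct variables, with an ordering of the variables. The variables are divided into terminals $\xi=(\xi_i)$, ordered by index, and internal variables $w$. Writing $E$ for the objective (1), we require that:*

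1. *every clause contains an internal variable;*
2. *$\partial^2E/\partial y_j^2>0$ everywhere, for each variable $y_j$ that occurs in a clause;*
3. *$\nabla E(0)=0$, and the Hessian of $E$ in $w$ is positive definite at $0$.*

Near $0$, let $w(\xi)$ be the local minimizer over $w$, and let $\Psi(\xi)=(\xi,w(\xi))$. The *response* of the gadget is

$$R(\xi)=E(\Psi(\xi))-E(0).$$

It is a convergent power series with rational coefficients, and it does not depend on the ordering.

Let $H$ be the Hessian of $E$ at $0$, written in the order of the variables. Let $D$ be its diagonal and $L$ its lower triangle including the diagonal, so that $L+L^T=H+D$. With $V=\Psi'(0)$, the *friction* of the gadget is

$$B=V^TLV.$$

Three operations produce new gadgets.

- *Gluing* identifies the terminals of two gadgets, keeps their internal variables disjoint, and merges their orders. Responses add and frictions add. By condition 1, no clause is repeated.
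- *Negating* a terminal changes its sign in $R$, and changes the signs of its row and its column in $B$.
- *Hiding* makes a terminal $\xi_i$ internal, provided that $\partial_i^2R(0)>0$. Condition 3 persists by the Schur complement criterion. The new response is the local minimum of $R$ over $\xi_i$.

Call a series *attainable* if a positive rational multiple of it is a response. By gluing copies, positive rational combinations of attainable series are attainable. A *form* is a homogeneous polynomial, and $O_k$ denotes terms of degree at least $k$.

**Lemma 2.** *Let $k\ge2$. For every rational polynomial $p$ whose terms have degrees between $2$ and $k$, some series $p+O_{k+1}$ is attainable.*

*Proof.* We use induction on $k$. By additivity, it suffices at each step to treat forms of degree $k$.

Let $\mathrm{All}(x,w)$ consist of all four clauses on $x,w$, and let $\mathrm{Eq}(x,w)=\{\bar x\vee w,\ x\vee\bar w\}$. Their objectives are

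$$4(1+x^2)(1+w^2)\qquad\text{and}\qquad 2(1+x^2)(1+w^2)-8xw.$$

With $w$ internal, their responses are $4x^2$ and $-6x^2+8x^4+O_6$. The gadget

$$\mathrm{Eq}(x,w)\cup\mathrm{Eq}(y,w) \tag{2}$$

has $w(x,y)=x+y+O_3$ and response $-2x^2-2y^2-8xy+O_4$. Together with negation, this settles $k=2$.

For $k\ge3$, we first attain $\pm x^k+O_{k+1}$.

*Case $k=3$.* Take $\mathrm{Eq}(x,v)$, $\mathrm{Eq}(x,w)$, $\mathrm{All}(z,z')$ and the clauses $v\vee w$, $\bar v\vee w$, $z\vee\bar w$, $\bar z\vee\bar w$, with the single terminal $x$. Up to a constant, the objective is

$$4x^2+4v^2+6w^2+6z^2+4z'^2-8xv-8xw+4w(z^2-v^2)+O_4.$$

To first order, $v=x$, $w=2x/3$ and $z=z'=0$. The response is $-\frac83x^2-\frac83x^3+O_4$. Add $\frac83x^2$, and negate $x$ for the other sign.

For $k\ge4$, induction gives an attainable series $R_1=wx^{k-2}+j_1(x,w)+O_{k+1}$. Here and below, the letter $j$ denotes a rational form of degree $k$.

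*Case $k=4$.* The responses of Eq and All give $x^4+O_5$. Hiding $w$ in $w^2+\lambda R_1$ gives $(\lambda j_1(1,0)-\lambda^2/4)x^4+O_5$. The coefficient is negative for large $\lambda$.

*Case $k\ge5$.* For rational $\mu$, induction gives an attainable $R_2=(w-\mu x^2)^2+j_2+O_{k+1}$. Hide $w$ in $\lambda R_1+R_2$. The minimizer is $w=\mu x^2+O_{k-2}$. Since $2k-4>k$, we obtain

$$\bigl(\lambda(\mu+j_1(1,0))+j_2(1,0)\bigr)x^k+O_{k+1}.$$

Choosing first $\mu$ and then a large $\lambda$ gives either sign.

Now choose rational linear forms $\ell_i(\xi)$ whose $k$th powers are a basis of the forms of degree $k$. By induction, some $(w-\ell_i)^2+j_i(\xi,w)+O_{k+1}$ is attainable. Add $\pm\lambda w^k+O_{k+1}$ and hide $w$. The minimizer is $\ell_i+O_{k-1}$, and $2k-2>k$. Hence

$$\pm\ell_i^k+\lambda^{-1}j_i(\xi,\ell_i)+O_{k+1}$$

is attainable. For large $\lambda$, the convex hull of these leading forms has $0$ in its interior. Every rational form of degree $k$ is then a nonnegative rational combination of them. □

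**Theorem 3.** *Let $N\ge3$. Every positive diagonal matrix has a neighborhood with the following property. For each rational matrix $B$ in it and each rational form $g$ of degree $N$, some gadget has response $c_1g+O_{N+1}$ and friction $c_2B$, with $c_1,c_2>0$. In this gadget every variable occurs, and $E>0$ everywhere.*

*Proof.* Call a gadget *null* if its response is $O_{N+1}$. Let $\mathcal N$ be the set of nonnegative rational multiples of frictions of null gadgets. It is closed under addition. By Lemma 2, suitably many copies of any gadget can be completed to a null gadget by gluing.

Complete $\mathrm{All}(x,w)$ in this way. The resulting one-terminal gadget has $V^THV=R''(0)=0$, so its friction is $\frac12V^TDV>0$. Thus $\mathcal N$ contains all nonnegative rational diagonal matrices.

Fix $i<j$. Consider the matrices in $\mathcal N$ supported on rows and columns $i,j$, and let $\mathcal O$ be the set of their pairs $(B_{ij},B_{ji})$. By negation, $\mathcal O$ is a rational vector space. If two gadgets on $\xi_i,\xi_j$ have the same response modulo $O_{N+1}$, they have a common completion. The difference of their pairs therefore lies in $\mathcal O$.

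Apply this to (2) on $\xi_i,\xi_j$, writing $e_i$ for the unit vectors. Changing the order from $(\xi_i,\xi_j,w)$ to $(\xi_i,w,\xi_j)$ replaces the term $-8(e_i+e_j)e_j^T$ of the friction by its transpose. Hence $(1,-1)\in\mathcal O$. Attaching the one-terminal null gadget at $w$ preserves the response modulo $O_{N+1}$ and adds a positive multiple of $(e_i+e_j)(e_i+e_j)^T$. Hence $(1,1)\in\mathcal O$, and $\mathcal O=\mathbb Q^2$.

So for some rational $C>0$, all matrices $CI\pm e_ie_j^T$ with $i\ne j$ lie in $\mathcal N$. Consequently $\mathcal N$ contains all rational matrices in an open neighborhood of any positive diagonal matrix.

Let $B$ lie in this neighborhood. By Lemma 2, take a gadget whose response is a positive multiple of $g$ modulo $O_{N+1}$, and let $B_0$ be its friction. For small rational $c>0$ we have $B-cB_0\in\mathcal N$. Gluing suitable numbers of copies gives the required response and friction. Every terminal occurs, since $B_{ii}>0$. Finally, a copy of All on two new internal variables makes $E>0$. □

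## 4 Convergence near a Degenerate Point

The main result of this section is that, for one fixed gadget, it is undecidable whether the sweeps from a given ball ever bring $E$ below $E(0)$. Throughout, $y^0,y^1,\dots$ are the results of successive sweeps for $E$.

**Lemma 4.** *Consider a gadget in which every variable occurs, with invertible friction $B$ and response $g+O_{N+1}$, where $g$ is a form of degree $N\ge3$. Suppose that $|y^0-\Psi(\xi^0)|\le|\xi^0|^N$. Then there are $\xi^1,\xi^2,\dots$ such that, as long as the $\xi^k$ stay in a fixed neighborhood of $0$,*

$$\xi^{k+1}=\xi^k-B^{-1}\nabla g(\xi^k)+O(|\xi^k|^N),\qquad E(y^k)=E(0)+g(\xi^k)+O(|\xi^k|^{N+1}).$$

*Proof.* The vector $\nabla E(\Psi(\xi))$ equals $\nabla R(\xi)$ in the terminal coordinates and zero in the others. Hence $HV=0$. By condition 3, $H$ is positive semidefinite and its kernel is the range of $V$.

A sweep $y\mapsto y'$ solves $\partial_iE(y'_1,\dots,y'_i,y_{i+1},\dots)=0$ for all $i$. Near $0$ it is smooth, and the mean value theorem gives

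$$y'-y=-\bigl(L^{-1}+O(|y|)\bigr)\nabla E(y). \tag{3}$$

Its derivative at $0$ is $T_0=I-L^{-1}H$. Put $\pi=B^{-1}V^TL$. Then $\pi V=I$, $T_0V=V$ and $\pi T_0=\pi$. So $\ker\pi$ is an invariant complement of $\ker H$, and $\|\zeta\|^2=\zeta^TH\zeta$ defines a norm on it. The identity

$$\|T_0\zeta\|^2=\|\zeta\|^2-(T_0\zeta-\zeta)^TD(T_0\zeta-\zeta)$$

shows that $T_0$ is a strict contraction on $\ker\pi$.

Use local coordinates $y=\Psi(\xi)+\zeta$ with $\zeta\in\ker\pi$. Apply (3) at $\zeta=0$, where $\pi L^{-1}\nabla E=B^{-1}\nabla R$, and then expand in $\zeta$. This gives

$$\begin{aligned}\xi'&=\xi-B^{-1}\nabla g(\xi)+O(|\xi|^N+|\xi||\zeta|+|\zeta|^2),\\ \zeta'&=T_0\zeta+O(|\xi|^{N-1}+|\xi||\zeta|+|\zeta|^2).\end{aligned}$$

For a large constant $C$, the condition $\|\zeta\|\le C|\xi|^{N-1}$ is preserved while $\xi$ is small, since then $|\xi'|/|\xi|=1+O(|\xi|)$. Under this condition the first estimate holds. The second follows from $E(y)-E(\Psi(\xi))=O(|\xi|^{2N-2})$.

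Initially $\zeta=O(|\xi^0|^N)$ and $\xi=\xi^0+O(|\xi^0|^N)$. The latter error is absorbed into the first step. □

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Call a function on $\mathbb T^q$ *trigonometric* if it is a finite rational combination of $\cos(k\cdot u)$ and $\sin(k\cdot u)$, with $k\in\mathbb Z^q$.

**Lemma 5.** *Let $W$ be a trigonometric vector field on $\mathbb T^q$, and write $\vartheta=(\theta,u)\in\mathbb T\times\mathbb T^q$. For small rational $\delta>0$, there are trigonometric functions $\phi_0,\dots,\phi_d$ of $\vartheta$, positive rationals $b_i$, and a constant $K\in[1,q+3]$ such that*

$$\sum_i b_i\phi_i^2=K,\qquad \sum_i b_i(d\phi_i)^2=d\theta^2+|du-\delta W\,d\theta|^2. \tag{4}$$

*Here $(\phi_0,\phi_1,\phi_2)=(1,\cos\theta,\sin\theta)$, and the list contains every $\cos u_j$ and $\sin u_j$.*

*Proof.* The required metric is $|d\vartheta|^2$ plus finitely many terms $c\,(\mathrm{Re}\,z)(l\cdot d\vartheta)^2$. In each term $z=\omega e^{ik\cdot\vartheta}$, the data $k,l\in\mathbb Z^{q+1}$ and $\omega\in\{\pm1,\pm i\}$ are independent of $\delta$, and $c=O(\delta)$ is a positive rational.

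For each term, take the real and imaginary parts of $(1+z)e^{\pm il\cdot\vartheta}$ with weight $c/4$, and those of $1-z$ with weight $c/2$. They contribute $2c$ to the first sum in (4). To the second they contribute

$$c\,(k\cdot d\vartheta)^2+c\,(1+\mathrm{Re}\,z)(l\cdot d\vartheta)^2.$$

What remains is a constant rational metric $|d\vartheta|^2+O(\delta)$. It is a combination of the $d\vartheta_j^2$ with weights $1+O(\delta)$ and the $(d\vartheta_j\pm d\vartheta_{j'})^2$ with nonnegative weights $O(\delta)$. The real and imaginary parts of $e^{i\vartheta_j}$ and $e^{i(\vartheta_j\pm\vartheta_{j'})}$ supply these. Add $\phi_0=1$ with weight $1$. Then $K=q+2+O(\delta)$. □

**Theorem 6.** *Let $W$ be a trigonometric vector field and $G$ a trigonometric function on $\mathbb T^q$. There are a gadget as in Theorem 3, a trigonometric map $\phi$, an integer $N\ge3$ and positive constants $K,J,\delta,c,r_1$, with*

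$$K\ge1,\qquad JN\le1,\qquad K\delta|W|\le1/4,$$

*for which the following holds. Put*

$$\rho=-\frac{NG+J\delta\,W\cdot\nabla G}{K+J^2},\qquad \Omega=\frac{JNG-K\delta\,W\cdot\nabla G}{K+J^2}. \tag{5}$$

*Suppose that $0<r_0<r_1$ and $|y^0-\Psi(r_0\phi(0,u_0))|\le r_0^N$. Then there is a piecewise smooth curve $(r(\tau),u(\tau))$ starting at $(r_0,u_0)$, defined for all $\tau\ge0$ or until $r=r_1$, with*

$$\frac{d\log r}{d\tau}=\rho+O(r),\qquad \frac{du}{d\tau}=\delta\Omega W-\nabla G+O(r). \tag{6}$$

*At times $0=\tau_0<\tau_1<\cdots$, whose gaps are of order $r^{N-2}$,*

$$E(y^k)=E(0)+c\,r^N\bigl(G(u)+O(r)\bigr). \tag{7}$$

*The implied constants do not depend on $r_0$, $u_0$ or $y^0$.*

*Proof.* Take $\phi,b_i,K$ from Lemma 5, with $\delta$ so small that $K\delta|W|\le1/4$. The points $\xi=r\phi(\vartheta)$, $r>0$, form an embedded cone on which $\xi_0=r$. Leaving $N$ and the rational $J$ open for now, put

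$$B=\mathrm{diag}(b_i)+J(e_2e_1^T-e_1e_2^T).$$

*Motion on the cone.* Describe a tangent vector $X$ at $r=1$ by its components $\rho=dr(X)$, $\Omega=d\theta(X)$ and $v=du(X)-\delta W\Omega$. By (4) and $d\xi_1\wedge d\xi_2=r\,dr\wedge d\theta$, any two tangent vectors satisfy

$$X'^TBX=K\rho\rho'+\Omega\Omega'+v\cdot v'+J(\rho\Omega'-\Omega\rho').$$

Also $d(r^NG)(X')=NG\rho'+\nabla G\cdot(v'+\delta W\Omega')$. Let $X$ have the components (5) and $v=-\nabla G$. Then $K\rho-J\Omega=-NG$ and $\Omega+J\rho=-\delta W\cdot\nabla G$. Therefore

$$X'^TBX=-d(r^NG)(X')\quad\text{for every tangent vector }X'. \tag{8}$$

*The potential.* Put $r=\xi_0$ and $\eta=\xi/r$. Extend trigonometric functions off the cone as polynomials in those coordinates of $\eta$ that represent $\cos\vartheta_j$ and $\sin\vartheta_j$. The cone is defined by polynomial equations $P_i(\eta)=0$ of two kinds. There is one circle equation for each angle, and one equation $\eta_i=\phi_i$ for each remaining coordinate other than $\eta_0$. Their gradients are a basis of the normal space.

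By (8), at $r=1$ on the cone we can write

$$-BX-\nabla(r^NG)=\sum_i\lambda_i\nabla P_i.$$

Each $\lambda_i$ is trigonometric. For an equation $\eta_i=\phi_i$, it is the $i$th component of the left side. After these terms are subtracted, the coefficient of a circle equation is half the inner product of its two components with $(\cos\vartheta_j,\sin\vartheta_j)$. The degrees of the $\lambda_i$ are thus bounded independently of $N$ and $J$.

We may therefore fix $N\ge3$ so large that

$$g=r^N\Bigl(G+\sum_i\lambda_iP_i+\mu|P|^2\Bigr)$$

is a rational form of degree $N$ for all rational $J,\mu$. On the cone at $r=1$, we have $-B^{-1}\nabla g=X$. Next fix $J\in(0,1/N]$ so small that Theorem 3 applies to $B$.

*Attraction to the cone.* Consider a curve near the cone with

$$d\xi/d\tau=-r\bigl(B^{-1}\nabla g(\eta)+O(r)\bigr). \tag{9}$$

Let $P'$ be the Jacobian of $P$ with respect to $\xi$, evaluated at $\eta$. The first two terms of $g$ give a field tangent to the cone, so they contribute $O(|P|)$ to $dP/d\tau$. The last term contributes $-2\mu P'B^{-1}P'^TP+O(\mu|P|^2)$. The symmetric part of $P'B^{-1}P'^T$ is uniformly positive definite. Hence

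$$d|P|/d\tau\le-(c'\mu-C')|P|+O(|P|^2+r),$$

where $c',C'>0$ do not depend on $\mu$. Fix $\mu$ with $c'\mu-C'\ge\max|\rho|+2$. For a large constant $C$ and small $r$, the ratio $|P|/r$ then decreases whenever it equals $C$. So a curve that starts on the cone keeps $|P|\le Cr$. Reading $u$ from the angles of the corresponding coordinate pairs, we obtain (6).

Finally, apply Theorem 3 to $(B,g)$ and Lemma 4 to $\xi^0=r_0\phi(0,u_0)$. Interpolate the $\xi^k$ linearly in $k$. Within one step, $\nabla g$ changes by $O(r^{2N-3})=O(r^N)$. In the time $d\tau=(c_1/c_2)r^{N-2}dk$, the interpolating curve therefore satisfies (9), and Lemma 4 gives (7). By (6), $r$ is bounded below on bounded $\tau$-intervals, so the times $\tau_k$ cannot accumulate. □

For $G=1$, Theorem 6 says that the iterates converge while their direction follows an arbitrary trigonometric field, up to decaying errors. We now choose a field that searches for integers.

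**Proposition 7** [18]**.** *There is a polynomial $Q\in\mathbb Z[x_1,\dots,x_\nu]$ such that the set $S$ of first coordinates of its zeros in positive integers is undecidable.*

Fix $\Lambda(x)=C_0(1+|x|^2)^{C_0}$, with an integer $C_0\ge64$ so large that $|\nabla Q|^2\le\Lambda(x)/16$ on the unit cube centered at any $x$.

The search uses angles $\beta,\alpha_1,\dots,\alpha_\nu$, real variables $\varepsilon,A,h$, and complex variables $z_1,\dots,z_\nu$. Put $x_j=1/(\varepsilon+\sin^2\alpha_j)$ and

$$\Theta=4Q(x)^2+4\Bigl(x_1-\frac1A\Bigr)^2+\Lambda(x)\sum_j\frac{\varepsilon^2}{|z_j|^2},\qquad \Pi=A^2(1-\Theta)\prod_j\frac{|z_j|^2}{\varepsilon^2}.$$

After expansion, $\Pi$ is a polynomial in $A$, $x$ and the $|z_j|^2/\varepsilon^2$. The equations are

$$\begin{gathered}\dot\beta=1,\qquad \dot A=0,\qquad \dot\varepsilon=-\varepsilon^{\nu+7},\qquad \dot\alpha_j=j\varepsilon^{\nu+6-j},\\ \dot z_j=(ix_j-\varepsilon)z_j+\frac{\varepsilon e^{i\beta}}{2-e^{i\beta}},\qquad \dot h=(\Pi-\varepsilon)h+\varepsilon^3.\end{gathered} \tag{10}$$

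The vector $x$ scans slowly, $z_j$ resonates when $x_j$ is near a positive integer, and $h$ grows when a zero of $Q$ is detected.

On input $a\ge1$, start with $A=1/a$, $\varepsilon=\varepsilon_0=c_0/a^2$, and all other variables zero. An *approximate search* is a piecewise smooth curve from this point, with $\varepsilon>0$, that satisfies each equation of (10) up to an error of modulus at most $\varepsilon^{2\nu+8}$. The equation for $h$ may contain a further nonnegative term, which must be at most $\varepsilon^4$ whenever $|h|\le2\varepsilon^2$.

**Lemma 8.** *For all sufficiently small $c_0>0$, every approximate search on every input $a$ has the following properties.*

1. *$\varepsilon$ decreases and is bounded away from $0$ on bounded time intervals. Also $0<A\le3/2$, $|z_j|\le3/2$ and $h\ge0$.*
2. *If $a\notin S$, then $h\le2\varepsilon^2$ throughout.*
3. *If $a\in S$ and the search lasts for all $t\ge0$, then $h$ is unbounded.*

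*Proof.* See Appendix. □

**Theorem 9.** *There are a gadget with $E>0$, in which every variable occurs, and a number $E'\in(0,E(0))$ with the following property. For each neighborhood $\mathcal V\subset(-1,1)^m$ of $0$, some algorithm computes from $a$ a rational ball $\mathcal B_a\subset\mathcal V$, of radius inverse polynomial in $a$, such that for every $y^0\in\mathcal B_a$:*

1. *if $a\notin S$, then $E(y^k)>E(0)$ for all $k$, and $E(y^k)\to E(0)$;*
2. *if $a\in S$, then $\lim E(y^k)\le E'$.*

*Proof.* Write each of $v=\varepsilon,A,h,\mathrm{Re}\,z_j,\mathrm{Im}\,z_j$ as $3\sin u_v$. Together with $\beta$ and the $\alpha_j$, the angles $u_v$ are coordinates on a torus. Let $\mathcal R$ be the region where $|u_v|<\pi/2$ and $|v|<2$ for all $v$, and $0<\varepsilon<1/2$.

In these coordinates, (10) reads $\dot u=W/\Delta$. Here $W$ is trigonometric, and $\Delta$ is a product of powers of $\varepsilon$, $\varepsilon+\sin^2\alpha_j$, $5-4\cos\beta$ and $\cos u_v$. Each factor is at least $\varepsilon$ on $\mathcal R$. So there is an integer $M\ge2\nu+9$ with $\Delta\ge\varepsilon^{M-2\nu-9}$ on $\mathcal R$.

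Apply Theorem 6 to $W$ and $G=1-h^{2M+1}$. The only nonzero component of $-\nabla G$ is the $u_h$-component

$$\gamma(h)=(2M+1)h^{2M}\sqrt{9-h^2},$$

which increases on $[0,2]$. Define $h_1\in(0,1)$ by $\gamma(h_1)=JN$. For $|h|\le h_1$ we have $\gamma\le1$ and hence $G\ge1/2$. Then (5) gives

$$(K+J^2)\Omega\ge JN/4,\qquad (K+J^2)\rho\le-N/4. \tag{11}$$

Fix a sufficiently small rational $c_0$. Let $u_0\in\mathcal R$ be the starting point of the search, and put $r_0=\varepsilon_0^M$. Let $\mathcal B_a$ have radius $r_0^N/2$ and a rational center within $r_0^N/2$ of $\Psi(r_0\phi(0,u_0))$. Such a center is computable from the Taylor polynomial of $\Psi$ of degree $N$. For small $c_0$, all these balls lie in $\mathcal V$.

Let the *first phase* be the longest initial interval on which the curve (6) satisfies

$$u\in\mathcal R,\qquad |h|<h_1,\qquad \varepsilon<2\varepsilon_0,\qquad r<2\varepsilon^M.$$

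Use the time $dt=\delta\Omega\Delta\,d\tau$ on this interval. By (11), the errors in (10) are $O(r/\Delta)=O(\varepsilon^{2\nu+9})$. The further term in $\dot h$ is nonnegative and $O(h^{2M}/\Delta)$, which is $O(\varepsilon^{3M})$ when $|h|\le2\varepsilon^2$. So the curve is an approximate search.

Moreover $d\log\varepsilon/d\tau=O(\varepsilon)$, so $\varepsilon$ stays positive and, by (11), $r/\varepsilon^M$ decreases. By Lemma 8(1), the first phase can end only with $h=h_1$.

If $a\notin S$, then $h\le2\varepsilon_0^2<h_1$, and the first phase never ends. Thus $r\to0$ and $G\ge1/2$, and (7) proves assertion 1.

Let $a\in S$, and suppose that the first phase never ends. Then $t\to\infty$, since otherwise $\varepsilon$ and $dt/d\tau$ would be bounded below. This contradicts Lemma 8(3). So $h$ reaches $h_1$.

While $h\ge h_1$ and $G\ge-1$, equations (5) and (6) give, whatever the other coordinates are,

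$$\frac{du_h}{d\tau}=\gamma+\frac{K\delta^2W_h^2\gamma+\delta W_hJNG}{K+J^2}+O(r)\ge\frac34JN-O(r).$$

Hence $G$ reaches $-1$ within a bounded time, during which $r=O(r_0)$. The gaps between the $\tau_k$ are then $O(r_0)$, so $G<-1/2$ at some $\tau_k$. By (7), $E(y^k)<E(0)$.

The iterates stay in the cube, where the sweep is continuous and strictly decreases $E$ except at fixed points. Every limit point is therefore a fixed point, hence a critical point. A polynomial has finitely many critical values. Assertion 2 follows if $E'$ is the largest one below $E(0)$. □

## 5 The Run Time of the *SAT14.7* Algorithm

We now attach a switch that converts the drop from $E(0)$ to $E'$ into a solution. On $[0,1]^3$, for $e>0$, define

$$U_e(\sigma,p,q)=e(1-\sigma)^2+16\sigma^2\bigl(p^2(1-q)^2+(1-p)^2q^2\bigr)+(1-p)^2+(1-q)^2.$$

**Lemma 10.** *There is $e_*>0$ with the following property. Let $e_0\ge e_1\ge\cdots$ tend to $e>0$. Let $X_0\in(0,1)^3$, and obtain $X_k$ from $X_{k-1}$ by a sweep for $U_{e_k}$. Then all $X_k$ lie in $(0,1)^3$, and:*

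1. *if $e<e_*$, then $U_{e_k}(X_k)\to0$;*
2. *if $e>e_*$, there are a nonempty open set $\mathcal W\subset(0,1)^3$ and $\eta>0$, depending only on $e$, such that $X_0\in\mathcal W$ and $e_0<e+\eta$ imply $p<1/2$ at every $X_k$.*

*Proof.* The updates for $U_e$ are

$$\sigma\leftarrow\frac{e}{e+16(p^2(1-q)^2+(1-p)^2q^2)},\qquad p\leftarrow\psi(q),\qquad q\leftarrow\psi(p),$$

where

$$\psi(p)=\frac{1+16\sigma^2p^2}{1+16\sigma^2(p^2+(1-p)^2)}.$$

They are continuous and preserve $(0,1)^3$. Since $\psi$ is nondecreasing, every fixed point has $p=q$.

For $p<1$, the sign of $\psi(p)-p$ is that of $1-16\sigma^2p(1-2p)$. It is positive unless $0<p<1/2$. When $0<p=q<1/2$ and $\sigma$ is optimal, it is the sign of $1/e-\chi(p)$, where

$$\chi(p)=\frac{4\sqrt{p(1-2p)}-1}{32p^2(1-p)^2}.$$

This function is positive at $1/4$ and negative near $0$ and $1/2$. Let $1/e_*$ be its maximum, attained at $\bar p$.

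The values $U_{e_k}(X_k)$ are nonincreasing. So a sweep for $U_e$ leaves the value at any limit point unchanged, and that point is fixed. If $e<e_*$, the only fixed point is $(1,1,1)$. This proves assertion 1.

Let $e>e_*$, and let $X_*$ minimize $U_e$ on $[0,1]\times[0,\bar p]^2$. At $X_*$ we have $p=\min(\bar p,\psi(q))$ and $q=\min(\bar p,\psi(p))$, so $p=q>0$. The value $p=\bar p$ is impossible, since $\chi(\bar p)>1/e$ would give $\psi(\bar p)<\bar p$. Thus $X_*$ is an interior local minimum. It is strict, because $\chi(p)=1/e$ has finitely many solutions.

Choose a closed ball $\mathcal D'\subset\{p<1/2\}$ about $X_*$ on which $X_*$ is the only minimizer. Choose a smaller open ball $\mathcal D$ about $X_*$ that all sweeps with parameter near $e$ map into $\mathcal D'$. If $X_0$ is near $X_*$ and $e_0$ is near $e$, then

$$U_e(X_k)\le U_{e_k}(X_k)\le U_{e_0}(X_0)<\min_{\mathcal D'\setminus\mathcal D}U_e.$$

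By induction, every $X_k$ lies in $\mathcal D$. □

**Theorem 11.** *There is an algorithm that constructs from $a\ge1$ a formula $F_a$ whose size is polynomial in $a$. Its clauses are distinct, each is on three distinct variables, and the all-true assignment satisfies it. Call an initial vector admissible if it lies in $(-1,1)^m$ and one of its last $a$ coordinates is at most $0$. From every admissible vector, in exact arithmetic, SAT14.7 never restarts on $F_a$. It finds a solution if $a\in S$, and runs forever if $a\notin S$.*

*Proof.* Take the gadget of Theorem 9. Choose positive integers $\kappa,\ell$, with $\ell$ divisible by $4$, such that

$$\kappa E'<e_*\ell^2<\kappa E(0).$$

Apply Lemma 10(2) to $\bar e=\kappa E(0)/\ell^2$, and fix a rational ball in $\mathcal W$. In Theorem 9, choose $\mathcal V$ so that $\kappa E/\ell^2<\bar e+\eta$ on it. These choices are independent of $a$, so they can be built into the algorithm.

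The *main variables* are, in order, those of $\kappa$ disjoint copies of the gadget, then $s$, then $v_1,\dots,v_\ell$, then $w_1,\dots,w_\ell$. They are preceded by *padding variables* and followed by $o_1,\dots,o_a$.

Give each main variable $x$ a rational target $t_x\in(-1,1)$. For each copy of the gadget, the targets form a point within half the radius of the center of $\mathcal B_a$. All $v_i$ share a target $t_v$, and all $w_i$ share a target $t_w$. The point $\frac12(1+t_s,1+t_v,1+t_w)$ is the center of the ball in $\mathcal W$. The targets can be given a common denominator polynomial in $a$. Let $\lambda$ be a large multiple of it.

The clauses of $F_a$ are the following. Each group in (c) and each pair in (d) has its own padding variables $z,z'$.

- (a) $C\vee s$, for every clause $C$ of every copy of the gadget.
- (b) $\bar s\vee\bar v_i\vee w_j$ and $\bar s\vee v_i\vee\bar w_j$, for all $i,j$.
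- (c) For each $x$ among the $v_i$ and $w_i$, $\ell/4$ groups $\{x\vee C: C\in\mathrm{All}(z,z')\}$.
- (d) For each $i\le a$ and each main variable $x$, $\lambda(1+t_x)$ pairs $\{o_i\vee x\vee z,\ o_i\vee x\vee\bar z\}$, and $\lambda(1-t_x)$ such pairs with $\bar x$ in place of $x$.

The clauses are distinct, and each has a positive literal.

*The first sweep.* At an admissible vector, the clauses (d) already give $f_1\ge1$. The sweep first sets every padding variable to $0$. The clauses (d) that contain a main variable $x$ then contribute

$$4\lambda\bigl((x-t_x)^2+1-t_x^2\bigr)\sum_i(1-o_i)^2,$$

and the last sum is at least $1$. On the cube, the derivatives of the other clauses are bounded independently of $a$. Hence $x$ moves to $t_x+O(1/\lambda)$.

A value of $\lambda$ polynomial in $a$ thus places every copy of the gadget in $\mathcal B_a$. All $v_i$ minimize the same quadratic and so receive the same value, as do all $w_i$. Also

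$$(\sigma,p,q)=\tfrac12(1+s,\,1+v_1,\,1+w_1)\in\mathcal W.$$

Finally, every $o_i$ moves to $1$, which strictly decreases $f_1$.

*Later sweeps.* The $o_i$ remain $1$, so the clauses (d) vanish whatever their padding variables do. The other padding variables remain $0$. After every sweep the $v_i$ are equal, the $w_i$ are equal, and

$$f_1=4\ell^2U_e(\sigma,p,q),\qquad e=\ell^{-2}\sum_{\text{copies}}E.$$

The clauses (a) multiply each $E$ by the positive factor $(1-s)^2$. This does not change its coordinate minimizers, so each copy evolves exactly as in Theorem 9. The triple $(\sigma,p,q)$ evolves as in Lemma 10, which keeps $s<1$.

If $a\in S$, then $e$ tends to a positive limit at most $\kappa E'/\ell^2<e_*$, and $f_1\to0$. If $a\notin S$, then $e$ decreases to $\bar e>e_*$ without reaching it. In that case $p<1/2$ and $f_1>1$ forever.

It remains to exclude restarts. The main variables have unique minimizers. If a sweep did not decrease $f_1$, they would stay fixed in that sweep and in all further sweeps. When $f_1\ge1$, this contradicts the behavior just established in either case. □

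The origin is admissible, and so is a fraction $1-2^{-a}$ of the cube. In terms of the number $n$ of clauses, this fraction is $1-2^{-n^{\Omega(1)}}$.

**Corollary 12.** *In exact arithmetic, it is undecidable whether SAT14.7 halts from the origin on a 3-CNF formula satisfied by the all-true assignment. Moreover, for every computable $T:\mathbb N\to\mathbb N$, there are infinitely many $a$ with the following property. From every admissible vector, SAT14.7 solves $F_a$ without restarting, and it uses more than $T(n)$ sweeps.*

*Proof.* The first assertion follows from Theorem 11 and Proposition 7.

For the second, consider the statement that some sequence of at most $T(n)$ sweeps, from some admissible vector, reaches $f_1<1$. This is a first-order sentence over the reals, so it is decidable [19]. It is false for $a\notin S$. If it were true for all but finitely many $a\in S$, then $S$ would be decidable. □

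## 6 Conclusion

We have shown that the convergence analysis of [1] cannot be extended to any computable worst-case bound for *SAT14.7*. This remains true on 3-CNF formulas, from random initial vectors, and for runs that succeed without a restart. Theorem 9 also gives a single quartic polynomial on which the outcome of exact cyclic coordinate descent is undecidable over whole balls of initial vectors.

The proof uses exact arithmetic and the prescribed cyclic order. It does not cover random formulas, random orders, the Gauss–Southwell rule, steepest descent or Newton's method. Since the skew part of the friction comes from the order, it would be interesting to know whether a fresh random order in each sweep restores a computable bound.

## References

[1] Gu J, Gu Q P, Du D Z. On optimizing the satisfiability (SAT) problem. *J. Comput. Sci. & Technol.*, 1999, 14(1): 1–17.

[2] Gu J. Global optimization for satisfiability (SAT) problem. *IEEE Trans. Knowledge and Data Engineering*, 1994, 6(3): 361–381.

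[3] Kyrillidis A, Shrivastava A, Vardi M Y, Zhang Z. FourierSAT: A Fourier expansion-based algebraic framework for solving hybrid Boolean constraints. In *Proceedings of AAAI*, 2020.

[4] Karalias N, Peltonen S, Kostin N, Jegelka S. On the fundamentals of gradient-based SAT solvers. arXiv:2612.02804, 2026.

[5] Hirsch E A. SAT local search algorithms: Worst-case study. *J. Automated Reasoning*, 2000, 24: 127–143.

[6] Powell M J D. On search directions for minimization algorithms. *Mathematical Programming*, 1973, 4: 193–201.

[7] Bolte J, Pauwels E. Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999, 2020.

[8] Sun R, Ye Y. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. arXiv:1604.07130, 2016.

[9] Du S S, Jin C, Lee J D, Jordan M I, Póczos B, Singh A. Gradient descent can take exponential time to escape saddle points. arXiv:1705.10412, 2017.

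[10] Boche H, Pohl V, Poor H V. Iterative optimization of multidimensional functions on Turing machines under performance guarantees. arXiv:2501.13038, 2025.

[11] Richardson D. Some undecidable problems involving elementary functions of a real variable. *J. Symbolic Logic*, 1968, 33: 514–520.

[12] Korda M. Lyapunov stability of polynomial vector fields is undecidable. arXiv:2609.22058, 2026.

[13] Shevchenko I O, Liu J, Liu X. Global asymptotic stability of homogeneous polynomial vector fields is undecidable. arXiv:2610.12434, 2026.

[14] Tao T. On the universality of potential well dynamics. arXiv:1707.02389, 2017.

[15] Nash J. $C^1$ isometric imbeddings. *Annals of Mathematics*, 1954, 60: 383–396.

[16] Kurdyka K, Mostowski T, Parusiński A. Proof of the gradient conjecture of R. Thom. *Annals of Mathematics*, 2000, 152: 763–792.

[17] Keller H B. On the solution of singular and semidefinite linear systems by iteration. *SIAM J. Numerical Analysis*, 1965, 2: 281–290.

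[18] Matiyasevich Yu V. Hilbert's Tenth Problem. MIT Press, 1993.

[19] Tarski A. A Decision Method for Elementary Algebra and Geometry. University of California Press, 1951.

[20] Weyl H. Über die Gleichverteilung von Zahlen mod. Eins. *Mathematische Annalen*, 1916, 77: 313–352.

## Appendix. The Proof of Lemma 8

All implied constants depend only on $\nu$. For small $c_0$,

$$-2\varepsilon^{\nu+7}\le\dot\varepsilon\le-\tfrac12\varepsilon^{\nu+7},\qquad\text{and so}\qquad\int\varepsilon^{\nu+7}dt\le2\varepsilon_0. \tag{12}$$

Thus $\varepsilon$ decreases, is bounded below on bounded intervals, and tends to $0$ if $t\to\infty$. Also $|A-1/a|\le2\varepsilon_0$, which gives $|1/A-a|\le1/4$. At $h=0$ we have $\dot h\ge\varepsilon^3/2$, so $h\ge0$ throughout.

*Resonance.* We have $e^{i\beta}/(2-e^{i\beta})=\sum_{k\ge1}2^{-k}e^{ik\beta}$. If $x_j$ and $\varepsilon$ were constant, the equation for $z_j$ would therefore have the solution

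$$\omega_j=\sum_{k\ge1}\frac{2^{-k}\,\varepsilon\,e^{ik\beta}}{\varepsilon+i(k-x_j)}.$$

Here $|\omega_j|\le1$. Its partial derivatives in $x_j$ and $\varepsilon$ have modulus at most $1/\varepsilon$, and its derivative in $\beta$ has modulus at most $2$. Since $\dot\alpha_j=O(\varepsilon^6)$ and $x_j\le1/\varepsilon$, we have $\dot x_j=O(\varepsilon^4)$. Hence

$$\frac{d}{dt}(z_j-\omega_j)=(ix_j-\varepsilon)(z_j-\omega_j)+O(\varepsilon^3).$$

Initially $z_j=0$ and $x_j=1/\varepsilon_0$. Splitting the sum at $k=x_j/2$ gives $\omega_j=O(\varepsilon_0^2)$ there. Whenever $|z_j-\omega_j|=\varepsilon$, this modulus has derivative at most $-\varepsilon^2+O(\varepsilon^3)<\dot\varepsilon$. So $|z_j-\omega_j|\le\varepsilon$ throughout. This completes the proof of assertion 1.

Let $n_j$ be a positive integer nearest to $x_j$, and put $d_j=|x_j-n_j|$. Since $x_j\ge1/2$, we have $d_j\le1/2$. Now $d_j|\omega_j|\le\varepsilon$, and the terms of $\omega_j$ with $k\ne n_j$ have total modulus at most $2\varepsilon$. Therefore

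$$d_j|z_j|\le2\varepsilon,\qquad \frac{|z_j|}{\varepsilon}\ge\frac{2^{-n_j}}{\varepsilon+d_j}-3. \tag{13}$$

*Assertion 2.* Suppose that $\Pi>0$ at some time. The expanded expression for $\Pi$ is nonpositive if some $z_j=0$. So every $z_j\ne0$, and $\Theta<1$. Write $\mathbf n=(n_1,\dots,n_\nu)$. By (13),

$$|x-\mathbf n|^2\le4\sum_j\frac{\varepsilon^2}{|z_j|^2}<\frac4{\Lambda(x)}\le\frac1{16}.$$

The choice of $\Lambda$ gives $|Q(x)-Q(\mathbf n)|\le1/2$, while $|Q(x)|<1/2$. Hence the integer $Q(\mathbf n)$ is $0$. Also

$$|n_1-a|\le|n_1-x_1|+|x_1-1/A|+|1/A-a|<\tfrac14+\tfrac12+\tfrac14.$$

So $n_1=a$, and $a\in S$.

For $a\notin S$ we thus have $\Pi\le0$ throughout. Whenever $h=2\varepsilon^2$, it follows that

$$\dot h\le-\varepsilon^3+O(\varepsilon^4)<\frac{d}{dt}(2\varepsilon^2).$$

This proves assertion 2.

*Assertion 3.* Let $\mathbf n$ be a zero of $Q$ in positive integers with $n_1=a$. Choose $\alpha^*$ with $\sin^2\alpha_j^*=1/n_j$. As $(\alpha,\varepsilon)\to(\alpha^*,0)$, we have $x\to\mathbf n$. By (13), $|z_j|/\varepsilon\to\infty$, and so $\limsup\Theta\le1/4$. Hence there is $\eta>0$ such that

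$$\Pi\ge\frac{A^2}2\ge\frac1{8a^2}\qquad\text{whenever }|\alpha-\alpha^*|<\eta\text{ and }\varepsilon<\eta. \tag{14}$$

The derivative of $\alpha_j-\varepsilon^{-j}$ is $O(\varepsilon^{\nu+7})$. By (12), this difference converges. The quantity $1/\varepsilon$ passes through every large integer $k$, and the points $(k,k^2,\dots,k^\nu)$ are equidistributed modulo $2\pi$ by Weyl's theorem [20]. So $|\alpha-\alpha^*|<\eta/2$ at arbitrarily late times.

Let $\varepsilon_1$ be the value of $\varepsilon$ at such a time. During the next $1/\varepsilon_1$ units of time, $\alpha$ moves by $O(\varepsilon_1^5)$, and $\varepsilon\ge\varepsilon_1/2$. If the time is late enough, (14) applies on this whole interval and gives

$$\dot h\ge\frac{h}{16a^2}+\frac{\varepsilon_1^3}{16}.$$

At the end of the interval,

$$h\ge a^2\varepsilon_1^3\bigl(e^{1/(16a^2\varepsilon_1)}-1\bigr).$$

This tends to infinity as $\varepsilon_1\to0$, which proves assertion 3. □
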